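# Signed DeGroot–Friedkin Dynamics with Centralities of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-topic DeGroot–Friedkin (DF) dynamics over signed networks in which agents may have negative centrality. We assume that the relative interaction matrix has 1 as a simple dominant eigenvalue, and that it and the logic matrices have unit row sums. We prove that every well-defined trajectory whose self-weights are eventually at most one converges. The bound one cannot be replaced by any larger number. When the centralities are nonzero and at most one, we also classify the behavior of the reduced DF map on the set of states that are below one and carry the signs of the centralities. Either one nonvertex equilibrium attracts this set, or one vertex does, or the limit depends on the initial state. Explicit scalar conditions decide which case occurs. These results contain the classification of Luan, Razaq, Wu, and Altafini and dispense with its single-leader contractivity and shared topic-weight assumptions. The main tool is a two-step growth inequality for a signed spanning-tree polynomial.

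## I. Introduction

How much weight a group gives to each of its members depends on the outcome of earlier discussions. The DeGroot–Friedkin (DF) model describes this feedback by combining opinion averaging [2] with reflected appraisal [3]: the influence that an agent had on one issue becomes her self-weight on the next.

For cooperative, strongly connected networks the model is well understood. Jia et al. [4] proved convergence to a limit determined by the eigenvector centrality $\mathbf r$. For non-star networks, Ye et al. [5] obtained exponential convergence and treated switching topologies, and Halder [6] identified the update with mirror descent.

Antagonism of the repelling type [7] is harder to analyze. The closest work is that of Luan, Razaq, Wu, and Altafini [1], who consider repelling interactions together with interdependent topics. Their main theorem [1, Thm. 1] gives a unique attracting interior equilibrium if $\max_i r_i<1/2$, and an attracting vertex otherwise. It assumes shared topic weights, spectral regularity on the whole simplex, and a single-leader contractivity (SLC) condition. The authors list weakening the spectral and contractivity requirements as a direction for future work.

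SLC forces $\mathbf r>\mathbf 0$. The self-weights then stay in the simplex, and the interior case follows from the convergence proof in [4]. A signed network, however, can give an agent negative centrality. Her self-weight then becomes negative, and the arguments of [1], [4]–[6] no longer apply. We know of no convergence theorem for this situation.

This paper treats centralities of arbitrary sign, under the spectral and row-sum conditions of Assumption 1 below. It makes three contributions.

1. Every well-defined trajectory whose self-weights are eventually at most one converges (Theorem 1).
2. If the centralities are nonzero and at most one, the sign-aligned states below one form an invariant set of the reduced map, and we classify the dynamics on it (Theorem 2). For $\max_i r_i<1/2$, a unique equilibrium attracts this set, however negative the other centralities are. For $\max_i r_i>1/2$, several attractors can coexist.
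3. The bound in Theorem 1 is optimal. There are well-defined nonconvergent trajectories whose self-weights exceed one by arbitrarily little (Proposition 1).

The proof uses the product of the nonzero eigenvalues of the influence Laplacian. For $\mathbf r>\mathbf 0$, the DF map is a growth transformation of this polynomial in the sense of Baum and Eagon [8], so the polynomial increases at each step. With negative coefficients it can decrease. The usual remedy [9] changes the iteration and is therefore unavailable here. We show that each decrease is more than recovered at the next step.

Section II collects preliminaries and Section III formulates the model. Section IV proves the convergence and classification theorems. Section V shows that the unit bound is sharp, Section VI gives an example, and Section VII concludes. Two technical lemmas are in the Appendix.

## II. Preliminaries

### A. Notation

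We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$-th basis vector, which we call a vertex. Let $\mathcal H_n=\{\mathbf x\in\mathbb R^n:\mathbf 1^\top\mathbf x=1\}$ and $\Delta_n=\{\mathbf x\in\mathcal H_n:\mathbf x\ge\mathbf 0\}$. Vector inequalities are componentwise. The eigenvalue 1 of a matrix is *simple dominant* if it is algebraically simple and all other eigenvalues have modulus less than one.

For a state $\mathbf x\in\mathcal H_n$ we always put
$$z_i:=1-x_i,\qquad Z:=\operatorname{diag}(\mathbf z),$$
so that $\sum_i z_i=n-1$. For $t>0$, let
$$h(t):=t-1-\log t,\qquad g(t):=h(t)+h(1/t)=(t-1)^2/t .$$

### B. Two Facts from Dynamical Systems

The first fact is used only for the almost-everywhere claim in Theorem 2. The second is used only in Proposition 1.

**Fact 1** ([10, Thm. III.7]). Let a smooth local diffeomorphism have a fixed point at which the Jacobian has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point lie in an embedded $C^1$ disc of positive codimension.

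**Fact 2** ([12, Ch. 4]). For $\lambda>2$ sufficiently close to 2, the delayed logistic map $T(u,v)=(\lambda u(1-v),u)$ has an asymptotically stable closed invariant curve that contains no fixed point. The curve arises in a supercritical Neimark–Sacker bifurcation at $\lambda=2$.

## III. Model Formulation

We use the model of [1], with $n$ agents and $m$ topics. Agent $i$ has a logic matrix $C_i\in\mathbb R^{m\times m}$. The relative interaction matrix $R\in\mathbb R^{n\times n}$ is signed and has zero diagonal. Given self-weights $\mathbf x\in\mathcal H_n$, the opinions on an issue evolve by $\mathbf y(t+1)=\mathcal A(\mathbf x)\mathbf y(t)$, where
$$W(\mathbf x)=\operatorname{diag}(\mathbf x)+ZR,\qquad \mathcal A(\mathbf x)=\operatorname{blkdiag}(C_1,\dots,C_n)\,(W(\mathbf x)\otimes I_m).$$

Call $\mathbf x$ *admissible* if 1 is a simple dominant eigenvalue of $\mathcal A(\mathbf x)$. In that case let $\boldsymbol\mu(\mathbf x)$ be the corresponding left eigenvector with unit sum, and let $\phi_i(\mathbf x)$ be the sum of its $m$ entries that belong to agent $i$. Across issues,
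$$\mathbf x(s+1)=\boldsymbol\phi(\mathbf x(s)),\qquad s=0,1,2,\dots$$

The update is defined only at admissible states. Accordingly, a *trajectory* is an infinite sequence of admissible states that satisfies this recursion.

## IV. Dynamics under Signed Centralities

### A. Structural Assumptions and Reduction

**Assumption 1.** We have $C_i\mathbf 1=\mathbf 1$ for all $i$ and $R\mathbf 1=\mathbf 1$, and 1 is a simple dominant eigenvalue of $R$.

The centrality vector is defined by $\mathbf r^\top R=\mathbf r^\top$ and $\mathbf r^\top\mathbf 1=1$. Its entries may have any sign. Define
$$p(\mathbf x):=\sum_i r_i\prod_{j\ne i}z_j,\qquad F_i(\mathbf x):=\frac{r_i\prod_{j\ne i}z_j}{p(\mathbf x)}. \tag{1}$$
The *reduced map* $F$ is smooth wherever $p\neq0$. Its fixed points are called equilibria.

The next lemma extends the reduction in [1, Props. 1 and 3] from $\Delta_n$ to all admissible states. It uses the intertwining and adjugate arguments given there.

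**Lemma 1 (Reduction).** Under Assumption 1, every admissible $\mathbf x$ satisfies $p(\mathbf x)>0$ and $\boldsymbol\phi(\mathbf x)=F(\mathbf x)$.

*Proof.* Let $B=I_n\otimes\mathbf 1_m$. Then $\mathcal AB=BW$ and $B$ has full column rank, so the characteristic polynomial of $W$ divides that of $\mathcal A$. Hence 1 is simple dominant for $W$. Moreover, $\boldsymbol\phi^\top=\boldsymbol\mu^\top B$ is the left eigenvector of $W$ at 1 with unit sum.

We have $\operatorname{adj}(I-R)=\gamma\mathbf 1\mathbf r^\top$, where $\gamma=\prod_{k\ge2}(1-\lambda_k(R))>0$ and the product runs over the eigenvalues other than 1. Since $I-W=Z(I-R)$,
$$\operatorname{adj}(I-W)=\gamma\mathbf 1\mathbf r^\top\operatorname{adj}(Z).$$
Taking traces gives, for every $\mathbf x\in\mathcal H_n$,
$$\gamma\,p(\mathbf x)=\prod_{k\ge2}\bigl(1-\lambda_k(W(\mathbf x))\bigr), \tag{2}$$
where one copy of the eigenvalue 1 is omitted. The right side is positive at an admissible state. The rows of $\operatorname{adj}(I-W)$ are left null vectors of $I-W$, and normalizing them gives (1). ∎

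Every trajectory is therefore an orbit of $F$. An agent with $r_i=0$ has $x_i(s)=0$ for $s\ge1$, and deleting her does not change (1) for the others. Until the proof of Theorem 1(2), we adopt the following convention.

**Assumption 2.** We have $n\ge3$, all $r_i$ are nonzero, and $r_1\ge r_2\ge\dots\ge r_n$.

The role of the simplex is taken by the set of *sign-aligned* states
$$\Omega:=\{\mathbf x\in\mathcal H_n:\ x_i<1,\ r_ix_i\ge0\ \text{ for all } i\}.$$
If $\mathbf r>\mathbf 0$, this is $\Delta_n$ without its vertices. On $\Omega$ we have $0<z_i<n$ and
$$S(\mathbf x):=\sum_i\frac{r_i}{z_i}=1+\sum_i\frac{r_ix_i}{z_i}>1,\qquad p(\mathbf x)=S(\mathbf x)\prod_iz_i>0. \tag{3}$$
With $\kappa=1/S(\mathbf x)$, the update $\mathbf x'=F(\mathbf x)$ reads
$$x_i'z_i=\kappa r_i . \tag{4}$$
Summing over $i$ gives
$$\kappa=1-\mathbf x^\top\mathbf x'. \tag{5}$$

**Lemma 2 (Forward invariance).** Under Assumptions 1 and 2, the set $\Omega$ is nonempty and satisfies $F(\Omega)\subseteq\Omega$ if and only if $r_1\le1$.

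*Proof.* Let $\mathbf x\in\Omega$. By (4), $x_i'$ has the sign of $r_i$, and
$$z_i'=\kappa(1-r_i+E_i),\qquad E_i:=\sum_{j\ne i}\frac{r_jx_j}{z_j}. \tag{6}$$
Every point of $\Omega$ has at least two positive entries, so $E_i>0$.

If $r_1\le1$, then (6) gives invariance. Also $r_2>0$ in this case, so $(\mathbf e_1+\mathbf e_2)/2\in\Omega$.

If $r_1>1$ and $\Omega\neq\emptyset$, then again $r_2>0$. For small $\varepsilon>0$, the point $(1-\varepsilon)\mathbf e_1+\varepsilon\mathbf e_2$ lies in $\Omega$ and has $z_1'<0$. ∎

### B. The Two-Step Growth Inequality

Regard $p$ as a polynomial in $\mathbf z$. Then $1-F_i=z_i\,\partial_{z_i}p/p$. For $\mathbf r>\mathbf 0$, the Baum–Eagon inequality [8] therefore gives $p(F(\mathbf x))\ge p(\mathbf x)$.

This can fail for signed $\mathbf r$. For $\mathbf r=(1,1,1,-2)$ and $\mathbf x=(\frac13,\frac13,\frac13,0)$, we have $p(\mathbf x)=\frac{20}{27}>\frac{92}{125}=p(F(\mathbf x))$. The following inequality replaces it.

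**Lemma 3 (Two-step growth).** Under Assumptions 1 and 2, there is $c>0$, depending only on $\mathbf r$, with the following property. If $\mathbf x$, $\mathbf x'=F(\mathbf x)$ and $\mathbf x''=F(\mathbf x')$ lie in $\Omega$, then
$$\max\{\log p(\mathbf x'),\log p(\mathbf x'')\}\ \ge\ \log p(\mathbf x)+c\,\underline z\,\|\mathbf x'-\mathbf x\|_1^2, \tag{7}$$
where $\underline z:=\min_iz_i\in(0,1)$.

*Proof.* We use the elementary properties of $h$ in Lemma 7. Put
$$\kappa=1/S(\mathbf x),\quad \kappa'=1/S(\mathbf x'),\quad \omega=\kappa/\kappa',\quad w_i=z_i/z_i'.$$
By (4),
$$x_i'w_i=\omega x_i'' . \tag{8}$$
Hence $\sum_ix_i'w_i=\omega$. Adding $\sum_iz_i'w_i=n-1$ gives $\sum_i(w_i-1)=\omega-1$. By (3),
$$\log\frac{p(\mathbf x')}{p(\mathbf x)}=\log\omega-\sum_i\log w_i=\sum_ih(w_i)-h(\omega). \tag{9}$$
We distinguish three cases. They are exhaustive because $\omega=1$ falls under the first.

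*Case 1: $h(w_j)\ge h(\omega)$ for some $j$.* By Lemma 7(3), the quantity (9) is at least
$$\sum_{i\ne j}h(w_i)\ge\frac1{2n^2}\sum_{i\ne j}(x_i'-x_i)^2 .$$
The entries of $\mathbf x'-\mathbf x$ sum to zero, so $\|\mathbf x'-\mathbf x\|_1\le2\sum_{i\ne j}|x_i'-x_i|$. This gives (7).

*Case 2: $h(w_i)<h(\omega)$ for all $i$, and $\omega<1$.* Since $h$ decreases on $(0,1]$, we have $w_i>\omega$ for all $i$. The Cauchy–Schwarz inequality, (8) and (5) give
$$(\omega-1)^2=\Bigl(\sum_ix_i'(w_i-1)\Bigr)^2\le\sum_i(x_i')^2w_i\,\sum_ig(w_i)=\omega(1-\kappa')\sum_ig(w_i).$$
Thus $g(\omega)\le(1-\kappa')\sum_ig(w_i)$. Since $h/g$ is increasing and $w_i>\omega$, it follows that
$$h(\omega)\le(1-\kappa')\sum_ih(w_i).$$
So (9) is at least $\kappa'\sum_ih(w_i)$. Here $\kappa'>\kappa\ge\underline z/\|\mathbf r\|_1$, and Lemma 7(3) gives (7).

*Case 3: $h(w_i)<h(\omega)$ for all $i$, and $\omega>1$.* Now $w_i<\omega$, and (8) shows that every self-weight shrinks in magnitude:
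$$|x_i''|<|x_i'|\quad\text{for all } i. \tag{10}$$
We estimate $p(\mathbf x'')$. Put $v_i=z_i/z_i''$. By (3) and (4),
$$\frac{S(\mathbf x'')}{S(\mathbf x)}=\kappa+\sum_i\frac{\kappa r_ix_i''}{z_i''}=\kappa'\omega+\sum_ix_i'x_i''\,v_i .$$
The weights $\kappa'$ and $x_i'x_i''$ are positive, whatever the signs of the $r_i$. By (5) they sum to one. Apply Jensen's inequality and use $1-x_i'x_i''=z_i''+\kappa'r_i$ to obtain
$$\log\frac{p(\mathbf x'')}{p(\mathbf x)}\ge\kappa'\log\omega-\sum_i(z_i''+\kappa'r_i)\log v_i .$$
Next, $\sum_iz_i''(v_i-1)=0$, and by (4) and (5),
$$\sum_i\frac{r_i}{v_i}=\frac1\kappa\sum_ix_i'z_i''=\frac{\kappa'}{\kappa}=\frac1\omega .$$
Substitute $-\log v=h(v)-(v-1)$ in the terms with $z_i''$, and $-\log v=1/v-1-h(1/v)$ in the terms with $r_i$. This gives
$$\log\frac{p(\mathbf x'')}{p(\mathbf x)}\ge\kappa'h(1/\omega)+\sum_i\bigl[z_i''h(v_i)-\kappa'r_ih(1/v_i)\bigr]. \tag{11}$$

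If $r_i<0$, the $i$-th bracket is at least $z_i''h(v_i)$. For $r_i>0$ we claim that
$$\kappa'r_ih(1/v_i)\le(1-z_i/3)\,z_i''h(v_i). \tag{12}$$
For such $i$ we have $0<z_i\le1$ and $\kappa'r_i=x_i''z_i'$. Also $z_i'<z_i''$ by (10). There are three ranges of $v_i$.

- Let $v_i<1$. By Lemma 7(2), the left side of (12) is at most $\theta z_i''h(v_i)$, where $\theta=\kappa'r_i/z_i$. We have $\theta\le\kappa r_i/z_i=1-z_i'$ and $\theta z_i\le z_i'$. Adding these gives $\theta\le1/(1+z_i)\le1-z_i/2$.
- Let $1\le v_i\le2$. Then $h(1/v_i)\le h(v_i)$ and $\kappa'r_i\le x_i''z_i''$, where $x_i''=1-z_i/v_i\le1-z_i/2$.
- Let $v_i>2$. Then $h(1/v_i)\le\frac23h(v_i)$ and $\kappa'r_i\le z_i''$, and $\frac23\le1-z_i/3$.

This proves (12). By (11) and Lemma 7(3),
$$\log\frac{p(\mathbf x'')}{p(\mathbf x)}\ge\frac{\underline z}{3}\sum_iz_i''h(v_i)\ge\frac{\underline z}{6n}\|\mathbf x''-\mathbf x\|_2^2 .$$
Finally, (4) and (5) give
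$$x_i''-x_i'=x_i'(x_i''-x_i)+(\kappa'-\kappa)r_i,\qquad \kappa'-\kappa=-\sum_jx_j'(x_j''-x_j).$$
Since $|x_j'|<n$, we get $\|\mathbf x'-\mathbf x\|_1\le(1+n+n\|\mathbf r\|_1)\|\mathbf x''-\mathbf x\|_1$, and (7) follows. ∎

### C. Equilibria and Global Behavior

By (4) and (5), an equilibrium in $\Omega$ satisfies
$$x_i(1-x_i)=\kappa r_i\quad\text{for all } i,\qquad \kappa=1-\|\mathbf x\|_2^2>0. \tag{13}$$
These relations are known for positive centralities [1], [6]. They show that no entry of $\mathbf x$ is zero. Conversely, any $\mathbf x\in\Omega$ that satisfies the first relation for some $\kappa>0$ is an equilibrium.

**Lemma 4 (Finiteness).** Under Assumptions 1 and 2, $\Omega$ contains finitely many equilibria.

*Proof.* An equilibrium has $x_i=\frac12(1+\sigma_i\sqrt{1-4\kappa r_i})$ for some signs $\sigma_i$. Hence
$$f_\sigma(\kappa):=n-2+\sum_i\sigma_i\sqrt{1-4\kappa r_i}=0 .$$
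The product of $f_\sigma$ over all sign vectors is a polynomial in $\kappa$. It suffices to show that this polynomial is nonzero.

If it were zero, some analytic factor $f_\sigma$ would vanish identically near $\kappa=0$. Its constant term forces $\sigma_j=+1$ for exactly one $j$. Its coefficients of $\kappa^2$ and $\kappa^4$ then give $r_j^2=\sum_{i\ne j}r_i^2$ and $r_j^4=\sum_{i\ne j}r_i^4$. This is impossible, because the sums have at least two nonzero terms. ∎

**Theorem 1 (Convergence).** Let Assumption 1 hold.

1. Under Assumption 2, every orbit of $F$ contained in $\Omega$ converges to a vertex or to an equilibrium in $\Omega$.
2. Without Assumption 2, every trajectory with $\mathbf x(s)\le\mathbf 1$ for all large $s$ converges to a fixed point of $F$.

*Proof of Statement 1.* Let $M_s=\max\{p(\mathbf x(s)),p(\mathbf x(s+1))\}$. By Lemma 3, $M_s$ is nondecreasing. Since $\Omega$ is bounded, $M_s\to M\in(0,\infty)$.

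Choose $\tau_s\in\{s,s+1\}$ with $p(\mathbf x(\tau_s))=M_s$. Applying (7) at time $\tau_s$ gives
$$c\,\underline z(\tau_s)\,\|\mathbf x(\tau_s+1)-\mathbf x(\tau_s)\|_1^2\le\log(M/M_s)\to0. \tag{14}$$
Let $\boldsymbol\xi$ be a limit point of $\mathbf x(\tau_s)$. Then $p(\boldsymbol\xi)=M>0$. So $F$ is continuous at $\boldsymbol\xi$, and $p(F(\boldsymbol\xi))\le M$.

If $\boldsymbol\xi<\mathbf 1$, then $\boldsymbol\xi\in\Omega$, and (14) gives $F(\boldsymbol\xi)=\boldsymbol\xi$.

If $\xi_i=1$ for some $i$, then $F(\boldsymbol\xi)=\mathbf e_i$ and $p(\boldsymbol\xi)=r_i\prod_{j\ne i}(1-\xi_j)$. The $n-1$ factors of this product are nonnegative and sum to $n-1$, so $r_i>0$. By the arithmetic–geometric mean inequality,
$$M=p(\boldsymbol\xi)\le r_i=p(\mathbf e_i)\le M .$$
Equality forces $\boldsymbol\xi=\mathbf e_i$.

Thus $\mathbf x(\tau_s)$ approaches the set $\mathcal E$ consisting of the vertices and the equilibria in $\Omega$. This set is finite by Lemma 4. The map $F$ fixes each of its points and is continuous there. Since $s+1\in\{\tau_s,\tau_s+1\}$, the whole orbit approaches $\mathcal E$. By continuity of $F$, it eventually cannot move between small neighborhoods of distinct points of $\mathcal E$. Hence it converges.

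*Proof of Statement 2.* By Lemma 1, the trajectory is an orbit of $F$ along which $p>0$. Delete the agents with $r_i=0$ and relabel the others.

If one agent remains, the orbit is constant. If two remain, then
$$F(\mathbf x)=(r_1x_1,\,r_2x_2)/(r_1x_1+r_2x_2).$$
The ratio $x_1/x_2$ eventually lies in $[0,\infty]$ and is multiplied by $r_1/r_2$ at each step. So the orbit is eventually constant or tends to a vertex.

Otherwise Assumption 2 holds. If $x_i(s)=1$ for some $i$ and $s$, then $\mathbf x(s+1)=\mathbf e_i$ by (1), and the orbit stays there. If not, then $\mathbf z(s)>\mathbf 0$ for all large $s$, so $S=p/\prod_iz_i>0$. Then $x_i(s+1)=r_i/(Sz_i(s))$ has the sign of $r_i$. The orbit therefore eventually lies in $\Omega$, and Statement 1 applies. ∎

We now identify the limit, adapting the branch analysis of [1]. Let $\psi(a)=\frac12(1-\sqrt{1-4a})$ for $a\le\frac14$. This function is strictly increasing and strictly convex. For $t\in[0,1]$, define
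$$\kappa_t:=\frac{t(1-t)}{r_1},\qquad \mathbf x^t:=\bigl(t,\psi(\kappa_tr_2),\dots,\psi(\kappa_tr_n)\bigr),\qquad G(t):=\mathbf 1^\top\mathbf x^t .$$
Then $G(0)=0$ and $G(1)=1$. A *root* is a solution of $G(t)=1$ in $(0,1)$. If roots exist, $t^\circ$ denotes the smallest one, and $\mathbf x^\circ:=\mathbf x^{t^\circ}$.

By (13), the points $\mathbf x^t$ with $t$ a root are exactly the equilibria in $\Omega$ that have $x_j\le\frac12$ for all $j\ge2$. We call these equilibria *principal*.

**Lemma 5 (Roots of $G$).** Under Assumptions 1 and 2, $G$ is strictly increasing on $[0,\frac12]$ and has at most two roots. Moreover:

1. A root $t\neq t^\circ$ satisfies $t>\frac12$ and $G'(t)<0$.
2. If $\max G>1$, then $t^\circ$ exists, and either $t^\circ\le\frac12$ or $G'(t^\circ)>0$.
3. If $r_1<\frac12$, or if $r_1=\frac12$ and $\|\mathbf r\|_2^2>\frac12$, then there is exactly one root and $\max G>1$.
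4. If $r_1\ge\frac12$ and $\|\mathbf r\|_2^2\le r_1$, then there is no root.

*Proof.* On $[0,\frac12]$ we have $G(t)=\sum_i\psi(\kappa_tr_i)$. Its derivative with respect to $\kappa_t$ is $\sum_ir_i/\sqrt{1-4\kappa_tr_i}\ge\sum_ir_i=1$. So $G$ is strictly increasing there.

For $t\in(\frac12,1)$, put $q=4t(1-t)\in(0,1)$ and $\zeta_j=r_j/r_1\le1$. Then $G'(t)=1-H(q)$, where
$$H(q)=\sum_{j\ge2}\zeta_j\sqrt{\frac{1-q}{1-\zeta_jq}},\qquad H'(q)=-\frac{K(q)}{2\sqrt{1-q}},\qquad K(q)=\sum_{j\ge2}\frac{\zeta_j(1-\zeta_j)}{(1-\zeta_jq)^{3/2}} .$$
If all $\zeta_j=1$, then $H\equiv n-1>1$. Otherwise
$$K'(q)=\tfrac32\sum_{j\ge2}\zeta_j^2(1-\zeta_j)(1-\zeta_jq)^{-5/2}>0 .$$
So $H$ strictly increases and then strictly decreases, with either phase possibly absent. In both situations, $\{t\in(\frac12,1):G'(t)<0\}$ is an interval $(t_1,t_2)$, possibly empty.

If this interval is empty, $G$ is strictly increasing on $[0,1]$ and has no root. Otherwise $G'>0$ on $(\frac12,1)\setminus[t_1,t_2]$. Thus $G$ strictly increases on $[0,t_1]$, strictly decreases on $[t_1,t_2]$, and strictly increases on $[t_2,1]$ to the value 1.

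There is therefore no root in $[t_2,1)$, and at most one in each of $(0,t_1]$ and $(t_1,t_2)$. A root in $(t_1,t_2)$ requires $G(t_1)>1$. That condition is equivalent to $\max G>1$ and gives a root in $(0,t_1)$. This proves Statements 1 and 2.

Finally,
$$H(0)=\frac{1-r_1}{r_1},\qquad K(0)=\frac{r_1-\|\mathbf r\|_2^2}{r_1^2}.$$
In Statement 3, $H>1$ for small $q>0$. So $t_2=1$ and $G(t_1)>1$, and the root is unique. In Statement 4, $H(0)\le1$ and $K>0$ on $(0,1)$. So $H<1$, and there is no root. ∎

**Lemma 6 (Vertices).** Under Assumptions 1 and 2, $\mathbf e_i$ is locally exponentially stable for $F$ if $r_i>\frac12$. If an orbit contained in $\Omega$ converges to $\mathbf e_i$, then either $r_i>\frac12$, or $r_i=\frac12$ and $\|\mathbf r\|_2^2\le\frac12$.

*Proof.* For $j\ne i$, (1) gives
$$F_j(\mathbf x)=\frac{r_j}{r_i}\sum_{k\ne i}x_k+O(\|\mathbf x-\mathbf e_i\|_2^2).$$
The Jacobian at $\mathbf e_i$ has rank one and trace $(1-r_i)/r_i$. This proves the first claim.

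Suppose that $\mathbf x(s)\to\mathbf e_i$ within $\Omega$. Then $r_i>0$, $E_i(s)\to0$, and $d(s):=x_i(s)/z_i(s)\to\infty$. By (4) and (6),
$$d(s+1)=\frac{r_i(1+d(s))}{1-r_i+E_i(s)} .$$
If $r_i<\frac12$, then $d(s+1)/d(s)\to r_i/(1-r_i)<1$, which contradicts $d(s)\to\infty$.

If $r_i=\frac12$, then (4) and (6) give $x_j(s)/z_i(s)\to2r_j$ for $j\ne i$. Hence $E_i(s)d(s)\to2\|\mathbf r\|_2^2-\frac12$, and
$$d(s+1)-d(s)=\frac{1-2E_i(s)d(s)}{1+2E_i(s)}\to2-4\|\mathbf r\|_2^2 .$$
This limit must be nonnegative. ∎

**Theorem 2 (Equilibria and global behavior).** Let Assumptions 1 and 2 hold.

1. *The equilibrium $\mathbf x^\circ$.* When it exists, $x_i^\circ-x_j^\circ$ has the sign of $r_i-r_j$ for all $i,j$. It is pluralistic ($x_1^\circ\le\frac12$) if $G(\frac12)\ge1$, and has a majority leader ($x_1^\circ>\frac12$) otherwise. It is locally exponentially stable if $\max G>1$.

2. *Other equilibria.* At every other equilibrium in $\Omega$, the Jacobian of $F$ has an eigenvalue greater than one. If $r_2\le\frac12$, all equilibria in $\Omega$ are principal.

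3. *Global behavior.* Suppose also that $r_1\le1$. Then every orbit of $F$ starting in $\Omega$ stays in $\Omega$ and converges. Exactly one of the following cases occurs.

   (a) *One attracting equilibrium.* Either $r_1<\frac12$, or $r_1=\frac12$ and $\|\mathbf r\|_2^2>\frac12$. Then $\mathbf x^\circ$ exists and is the only equilibrium in $\Omega$. Every orbit in $\Omega$ converges to it exponentially.

   (b) *One attracting vertex.* We have $r_2\le\frac12$ and $G$ has no root. Then every orbit in $\Omega$ converges to $\mathbf e_1$. This case occurs whenever $r_1\ge\frac12$ and $\|\mathbf r\|_2^2\le r_1$.

   (c) *Several limits.* Neither (a) nor (b) holds. Then $r_1>\frac12$, and the limit depends on the initial state. For Lebesgue-almost every initial state in $\Omega$, the limit is $\mathbf x^\circ$ or a vertex $\mathbf e_i$ with $r_i>\frac12$.

*Proof of Statement 1.* The criterion involving $G(\frac12)$ holds because $G$ is strictly increasing on $[0,\frac12]$.

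We first treat a tie $r_2=r_1$. In that case, for $t\ge\frac12$,
$$G(t)-1=\sum_{j\ge3}\psi(\kappa_tr_j).$$
The right side is strictly convex in $\kappa_t$ and vanishes at $\kappa_t=0$. So $G(\frac12)\le1$ implies $G<1$ on $(\frac12,1)$. Consequently, under a tie we have $t^\circ\le\frac12$ whenever $t^\circ$ exists, and $t^\circ<\frac12$ if $\max G>1$.

Order preservation now follows from the monotonicity of $\psi$ and the identity $\psi(\kappa_tr_1)=\min\{t,1-t\}$.

For stability we use Lemma 8, which reduces the question to the definiteness of
$$Q=I-2\operatorname{diag}(\mathbf x)+\mathbf x\mathbf x^\top .$$
Consider a principal equilibrium $\mathbf x^t$.

- If $t<\frac12$, then all $x_i<\frac12$, so $Q\succ0$.
- If $t=\frac12$ and $r_2<r_1$, then $x_j<\frac12$ for $j\ge2$ and $x_1\neq0$. Again $Q\succ0$.
- If $t>\frac12$, then $x_j<\frac12$ for $j\ge2$. So the submatrix of $Q$ on these indices is positive definite.

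In the last case, differentiating $x_iz_i=\kappa_tr_i$ with respect to $t$ gives
$$G'(t)=\frac{1-2t}{t(1-t)}\sum_i\frac{x_iz_i}{1-2x_i}.$$
Since $1+\sum_i x_i^2/(1-2x_i)=\sum_ix_iz_i/(1-2x_i)$, the matrix determinant lemma yields
$$\det Q=t(1-t)\,G'(t)\prod_{j\ge2}(1-2x_j). \tag{15}$$
Thus $Q\succ0$ if $G'(t)>0$. By Lemma 5(2) and the discussion of ties, these cases cover $\mathbf x^\circ$ whenever $\max G>1$.

*Proof of Statement 2.* A principal equilibrium other than $\mathbf x^\circ$ has $\det Q<0$, by Lemma 5(1) and (15).

Now let $\mathbf x$ be an equilibrium in $\Omega$ with $x_j>\frac12$ for some $j\ge2$. From $x_1z_1\ge x_jz_j$ we get $x_1\ge z_j$, that is, $x_1+x_j\ge1$. The principal minor of $Q$ on $\{1,j\}$ equals
$$(z_1z_j)^2-(x_1x_j)^2=(1-x_1-x_j)(z_1z_j+x_1x_j).$$
This is negative if $x_1+x_j>1$. If $x_1+x_j=1$, take $\boldsymbol\eta=x_1\mathbf e_1-x_j\mathbf e_j$. Then $\boldsymbol\eta^\top Q\boldsymbol\eta=0$, but $(Q\boldsymbol\eta)_k=x_k(x_1^2-x_j^2)\ne0$ for $k\notin\{1,j\}$. In both cases $Q$ is not positive semidefinite. Lemma 8 now gives the first claim.

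Suppose in addition that $r_j\le\frac12$. By (13), $\kappa\ge2x_jz_j$, so
$$\sum_{i\ne j}x_i^2=1-x_j^2-\kappa\le z_j^2 .$$
The sum has at least two nonzero terms, so $x_1<z_j$. This contradicts $x_1\ge z_j$ and proves the second claim.

*Proof of Statement 3.* Invariance and convergence follow from Lemma 2 and Theorem 1(1).

In case (a), Lemma 5(3) and Statement 2 show that $\mathbf x^\circ$ is the only equilibrium in $\Omega$. It is exponentially stable by Statement 1. Lemma 6 excludes every vertex as a limit. Since $G$ has a root, cases (a) and (b) are disjoint.

In case (b), $\Omega$ contains no equilibrium, so every limit is a vertex $\mathbf e_i$ with $r_i\ge\frac12$. If $i\ge2$, then $r_1\ge r_i=\frac12$ and hence $\|\mathbf r\|_2^2>\frac12$, which Lemma 6 excludes. So the limit is $\mathbf e_1$. For the sufficient condition, use Lemma 5(4) and $r_2^2\le r_1(1-r_1)\le\frac14$.

In case (c) we have $r_1>\frac12$, because $r_1=\frac12$ always falls under (a) or (b). By Lemma 6, $\mathbf e_1$ attracts the point $(1-\varepsilon)\mathbf e_1+\varepsilon\mathbf e_2\in\Omega$ for small $\varepsilon>0$. Either $G$ has a root, which gives an equilibrium in $\Omega$, or $r_2>\frac12$, in which case $\mathbf e_2$ also attracts points of $\Omega$. So there are at least two limits. Since $\|\mathbf r\|_2^2>\frac12$ whenever some $r_i=\frac12$, Lemma 6 shows that every limiting vertex has $r_i>\frac12$.

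The last claim follows by the standard saddle-avoidance argument, as in [11]. By Lemma 8, $F$ is a local diffeomorphism near $\Omega$, so preimages in $\Omega$ of null sets are null. An orbit that converges to an equilibrium in $\Omega\setminus\{\mathbf x^\circ\}$ eventually lies in the null set given by Fact 1. There are finitely many such equilibria, so the corresponding initial states form a null set. ∎

**Corollary 1 (The simplex case).** Let Assumption 1 hold, let $n\ge3$, and suppose that every point of $\Delta_n$ is admissible. Then $\mathbf r>\mathbf 0$, and the vertices are the only equilibria on the boundary of $\Delta_n$. If $\max_ir_i<\frac12$, every trajectory from a nonvertex point of $\Delta_n$ converges to $\mathbf x^\circ$, the unique interior equilibrium. Otherwise there is no interior equilibrium, and every such trajectory converges to the vertex of the most central agent.

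*Proof.* Lemma 1 gives $r_i=p(\mathbf e_i)>0$. Order the agents as in Assumption 2. Then $\Omega$ is $\Delta_n$ without its vertices, $r_1<1$, and $\|\mathbf r\|_2^2\le r_1$. Apply (13) and cases (a) and (b) of Theorem 2. ∎

Our $G(\frac12)$ is the quantity $\ell(\kappa_{\max})$ that separates the small and mixed branches in [1]. Corollary 1 and Theorem 2(1) therefore give [1, Thm. 1] without SLC and without shared topic weights.

**Remark 1.** Theorem 2 concerns $F$, so it applies to every trajectory of the model that starts in $\Omega$. It does not assert that all of $\Omega$ is admissible, which depends on $R$ and the $C_i$ and not only on $\mathbf r$.

Every $\mathbf r$ satisfying Assumption 2 and $\max G>1$ is nevertheless realized by a network in which $\mathbf x=\mathbf x^\circ$ attracts an open set of trajectories. Take $m=1$ and
$$R=\mathbf 1\mathbf x^\top-D(I-\mathbf 1\mathbf x^\top),\qquad D=\operatorname{diag}(x_i/z_i).$$
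This matrix has zero diagonal and unit row sums, and $\mathbf r^\top R=\mathbf r^\top$ by (13). The matrix $J$ of Lemma 8 is similar to $(I-\mathbf 1\mathbf x^\top)D$. So the remaining eigenvalues of $R$ are the negatives of those of $J$ on the tangent space, and Assumption 1 holds. Finally, $W(\mathbf x)=\mathbf 1\mathbf x^\top$, so a neighborhood of $\mathbf x$ is admissible.

## V. Dynamics Beyond the Unit Bound

Theorem 1(2) allows negative self-weights but excludes self-weights that exceed one infinitely often. This restriction cannot be relaxed.

**Proposition 1 (Sharpness).** For every $\varepsilon>0$ there is a system with $n=3$ and $m=1$ that satisfies Assumption 1 and has the following property. For a nonempty open set of initial states in $\mathcal H_3$, the trajectory exists, satisfies $\|\mathbf x(s)-\mathbf e_1\|_\infty<\varepsilon$ for all $s$, and does not converge.

*Proof.* Fix $\lambda$ as in Fact 2 and put $\beta=1-1/\lambda\in(0,1)$. For $\delta>0$, let $a=\frac12+(1+\beta)/\delta$ and
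$$R=\begin{bmatrix}0&a&1-a\\1-\beta&0&\beta\\1-\beta&\beta&0\end{bmatrix}.$$
The eigenvalues of $R$ are $1$, $\beta-1$ and $-\beta$, so Assumption 1 holds. The centralities are
$$r_1=\frac{1-\beta}{2-\beta},\qquad \zeta_2=\frac{r_2}{r_1}=\frac\lambda2+\frac1\delta,\qquad \zeta_3=\frac{r_3}{r_1}=\frac\lambda2-\frac1\delta .$$
Introduce coordinates $(u,v)$ on $\mathcal H_3$ by
$$z_1=x_2+x_3=-\tfrac12\lambda\delta^2u,\qquad x_2-x_3=-\lambda\delta v .$$
As $\delta\to0$, uniformly on compact sets of $(u,v)$,
$$\frac{\zeta_2}{z_2}+\frac{\zeta_3}{z_3}=\lambda(1-v)+O(\delta),\qquad \frac{\zeta_2}{z_2}-\frac{\zeta_3}{z_3}=\frac2\delta+O(\delta).$$
By (1), $F_j=F_1z_1\zeta_j/z_j$ for $j=2,3$, and $F_1=1+O(\delta^2)$. In these coordinates $F$ is therefore $T+O(\delta)$, where $T$ is the map in Fact 2.

The asymptotically stable curve of $T$ has a compact neighborhood $N$ that contains no fixed point and satisfies $T(N)\subset\operatorname{int}N$. For small $\delta$, the map $F$ also sends $N$ into itself and has no fixed point in $N$. Hence no orbit in $N$ converges. In the original coordinates, $N$ lies within $O(\delta)$ of $\mathbf e_1$.

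It remains to check admissibility on $N$. Since $\operatorname{tr}W(\mathbf x)=1$, the eigenvalues of $W(\mathbf x)$ are $1$ and $\pm\nu$ for some $\nu\in\mathbb C$. Here $\gamma=(2-\beta)(1+\beta)$, and $p=r_1z_2z_3/F_1=r_1+O(\delta^2)$ on $N$. By (2),
$$1-\nu^2=\gamma p=1-\beta^2+O(\delta^2).$$
Thus $|\nu|<1$ for small $\delta$. ∎

## VI. An Example with Four Attractors

Take $m=1$ and
$$R=\begin{bmatrix}0&3/4&3/4&-1/2\\3/4&0&3/4&-1/2\\3/4&3/4&0&-1/2\\1/3&1/3&1/3&0\end{bmatrix},\qquad \mathbf r=\Bigl(\tfrac23,\tfrac23,\tfrac23,-1\Bigr)^{\!\top}.$$
The eigenvalues of $R$ are $1,\frac12,-\frac34,-\frac34$, so Assumption 1 holds. SLC fails because $r_4<0$. The number $t=\frac37$ is a root of $G$, so $G(\frac12)>1$ and $\mathbf x^\circ=\frac17(3,3,3,-2)^\top$.

Let $\Omega'=\{\mathbf x\in\Omega:x_4\ge-\frac12\}$. On $\Omega'$ we have $\sigma:=z_1+z_2+z_3=3-z_4\in[\frac32,2]$. Hence $S\ge6/\sigma-1\ge2$ and $F_4\ge-\frac12$. With Lemma 2, this shows that $\Omega'$ is forward invariant.

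We check that every point of $\Omega'$ is admissible. Put $b=z_1z_2+z_1z_3+z_2z_3\le\sigma^2/3$. The sums of the principal minors of orders two and three of $Z(I-R)$ are
$$A_2=\tfrac7{16}b+\tfrac76\sigma z_4\le3-\tfrac{49}{48}\bigl(\sigma-\tfrac{12}7\bigr)^2\le3,\qquad A_3=\tfrac{49}{32}p\in\bigl(0,\tfrac{49}{48}bz_4\bigr].$$
The three remaining eigenvalues of $W(\mathbf x)$ solve
$$\nu^3+(A_2-3)\nu-(A_2-2-A_3)=0 .$$
Using $\sigma z_4\ge2$, $z_4\le\frac32$ and $bz_4\le\frac43$, we obtain
$$2(A_2-2)-A_3\ge\tfrac23-bz_4\Bigl(\tfrac{49}{48}-\tfrac7{8z_4}\Bigr)\ge\tfrac23-\tfrac43\cdot\tfrac7{16}>0 .$$
Therefore $|A_2-3|+|A_2-2-A_3|<1$, and all three eigenvalues have modulus less than one.

So every initial state in $\Omega'$ generates a convergent trajectory of the model. Each of $\mathbf e_1,\mathbf e_2,\mathbf e_3$ and $\mathbf x^\circ$ attracts an open subset of $\Omega'$, and together they attract almost all of it. The same network can thus end in the autocracy of any of three agents, or in a pluralistic state. By Corollary 1, this cannot happen on the simplex under the hypotheses of [1].

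## VII. Concluding Remarks

Under Assumption 1, well-defined signed DF trajectories converge whenever their self-weights are eventually at most one, and this bound is optimal. For nonzero centralities at most one, the sign-aligned states of the reduced map have a single limit when the largest centrality is at most $1/2$. Above that value, initial self-confidence can decide who holds power.

Two questions remain open here. One is to characterize the matrices $R$ and $C_i$ for which all of $\Omega$ is admissible. The other is to describe the trajectories whose self-weights exceed one infinitely often.

## Appendix

**Lemma 7 (Properties of $h$).**

1. The ratio $h/g$, given the value $\frac12$ at $t=1$, is increasing. Moreover, $h(1/t)\le h(t)$ for $t\ge1$, and $h(1/t)\le\frac23h(t)$ for $t\ge2$.
2. For $0<t\le1$, we have $t\,h(1/t)\le h(t)$.
3. For $a,b\in(0,n)$, we have $b\,h(a/b)\ge(a-b)^2/(2n)$ and $h(a/b)\ge(a-b)^2/(2n^2)$.

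*Proof.* Direct integration gives
$$h(t)=(t-1)^2\int_0^1\frac{\theta\,d\theta}{1-\theta+\theta t}.$$
So $h(t)/g(t)=\int_0^1\frac{\theta t\,d\theta}{1-\theta+\theta t}$ is increasing, and $h(1/t)/h(t)=g(t)/h(t)-1$ is decreasing. The latter ratio tends to 1 as $t\to1$. At $t=2$ it equals $(\log2-\frac12)/(1-\log2)$, which is less than $\frac23$ because $\log2<0.7$.

Statement 2 is a rearrangement of $\log t\le2(t-1)/(t+1)$ for $t\le1$. Statement 3 follows from $h(t)\ge(t-1)^2/(2\max\{1,t\})$, which is immediate from the integral. ∎

The Jacobian formula below appears in [1] and [5]. The stability test is valid for states of mixed sign.

**Lemma 8 (Jacobian).** Under Assumptions 1 and 2, the Jacobian of $F$ is invertible on $\mathcal T=\{\mathbf v:\mathbf 1^\top\mathbf v=0\}$ at every point of $\Omega$. At an equilibrium $\mathbf x\in\Omega$, let $Q=I-2\operatorname{diag}(\mathbf x)+\mathbf x\mathbf x^\top$. If $Q\succ0$, all eigenvalues of the Jacobian on $\mathcal T$ lie in $(-1,1)$. If $Q$ is not positive semidefinite, one of them exceeds 1.

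*Proof.* Differentiating $F_i=r_i/(Sz_i)$ gives
$$J=\bigl(\operatorname{diag}(\mathbf x')-\mathbf x'\mathbf x'^\top\bigr)Z^{-1},\qquad\mathbf x'=F(\mathbf x).$$
No entry of $\mathbf x'$ is zero. So $J\mathbf v=\mathbf 0$ forces $\mathbf v$ to be a multiple of $\mathbf z$, and $\mathbf z\notin\mathcal T$. This proves invertibility.

At an equilibrium, $J$ is self-adjoint on $\mathcal T$ for the inner product $\langle\mathbf v,\tilde{\mathbf v}\rangle=\mathbf v^\top Z^{-1}\tilde{\mathbf v}$. Put $\boldsymbol\eta=Z^{-1}\mathbf v$, so that $\mathbf z^\top\boldsymbol\eta=0$. Then
$$\langle\mathbf v,(I+J)\mathbf v\rangle=\|\boldsymbol\eta\|_2^2-(\mathbf x^\top\boldsymbol\eta)^2,\qquad\langle\mathbf v,(I-J)\mathbf v\rangle=\boldsymbol\eta^\top Q\boldsymbol\eta .$$
The first form is positive definite, since $\|\mathbf x\|_2<1$ by (13). So all eigenvalues exceed $-1$.

Finally, $Q\mathbf 1=\mathbf z$. Hence $\mathbf 1$ is $Q$-orthogonal to $\{\boldsymbol\eta:\mathbf z^\top\boldsymbol\eta=0\}$, and $\mathbf 1^\top Q\mathbf 1=n-1>0$. The second form is therefore positive definite, or positive semidefinite, exactly when $Q$ is. ∎
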